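\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{Rates of Convergence of Polynomial-Time Methods\\ for Smooth Graphon Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ matrix $M_{ij}=f(x_i,x_j)$ from accurate measurements of about $N$ random entries per row. Neither the $\alpha$-H\"older graphon $f$ nor the latent positions $x_i\in[0,1)^d$ are known. With $s=\alpha/d$, universal singular value thresholding (USVT) has mean-squared error at most of order $N^{-2s/(2s+1)}$. This guarantee stays above $1/N$ however smooth the graphon and however accurate the measurements.

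We give a polynomial-time algorithm that recovers \emph{every} entry to within $N^{-s}+\sigma$ when the measurement errors are at most $\sigma$. This is minimax optimal for every smoothness index. From exact measurements, a second algorithm attains the mean-squared error
\[
N^{-2s}\min\{1,\,n/N^2\}+(nN)^{-s}.
\]
Both statements hold up to powers of $\log n$. The second rate is minimax optimal when $N\ge n^{(1+s)/(2+s)}$. Below this threshold it is polynomially slower than the minimax rate, and we prove that no low-degree estimator has a better exponent. The main step applies USVT to exponentiated residuals, which a convex program forces to be approximately a block matrix.
\end{abstract}

\section{Introduction}

In many weighted networks a single interaction can be measured accurately, but few interactions can be measured at all. Examples are tables of pairwise distances, kernel matrices that are expensive to evaluate, and networks in which each sampled pair is observed many times. The error of a reconstruction then comes mostly from the missing entries. Such matrices usually have full rank. They can be completed because each entry depends smoothly on a few hidden features of its row and column.

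We describe this situation by the graphon model. Let $x_1,\dots,x_n$ be independent and uniform on $[0,1)^d$, let $f$ be a symmetric function with values in $[0,1]$, and set
\[
M_{ij}=f(x_i,x_j).
\]
Each pair $i\le j$ is observed independently with probability $\rho$. For an observed pair we see $Y_{ij}=M_{ij}+E_{ij}$. The symmetric perturbation $E$ is independent of the sampling and satisfies $|E_{ij}|\le\sigma\le1$. We assume that $f$ is $\alpha$-H\"older in each argument, and write
\[
N=n\rho,\qquad s=\alpha/d .
\]
An estimator $\hat M$ is judged by its entrywise error $\|\hat M-M\|_\infty$ and by $\MSE(\hat M)=n^{-2}\,\E\|\hat M-M\|_F^2$.

Most of the existing theory concerns noise of constant size, as in $Y_{ij}\sim\mathrm{Bern}(M_{ij})$. The minimax rates for that model were found in \cite{GLZ,KTV}. Xu \cite{Xu} proved that Chatterjee's USVT algorithm \cite{Cha} achieves $\MSE=O(N^{-2s/(2s+1)})$, and noted that this is the rate of nonparametric regression from $N$ noisy samples. Nuclear-norm methods for smooth models are analyzed in \cite{Xiang}. Luo and Gao \cite{LG} showed that low-degree polynomials cannot reach the minimax rate.

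Regression from $N$ \emph{exact} samples has the much smaller squared error $N^{-2s}$. The guarantee for USVT shows no such improvement, because filling the missing entries with zeros is itself a source of noise. Nearest-neighbor methods \cite{LSSY} use only Lipschitz continuity and require $N\gg\sqrt n$. The method of \cite{BCSY} works for sparser samples, but under a low-rank assumption. Exactly low-rank incoherent matrices can be completed without error \cite{CR,Gross}, and recent work has settled the order of the sample size \cite{Har,Yan}. Stable versions such as \cite{KLLST} can be applied to a low-rank approximation of $M$. However, the usable rank is at most about $N$, so this route cannot improve on $N^{-2s}$ in the worst case, and stability in Frobenius norm does not control individual entries. Xu's question about efficient estimation therefore takes the following form.

\medskip
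\emph{How well can a smooth graphon be completed in polynomial time from accurate measurements, and when can the minimax rate be reached?}
\medskip

For the entrywise error we give an unconditional answer. The minimax rate is $N^{-s}+\sigma$, and a polynomial-time algorithm attains it up to logarithmic factors for all $\alpha$, $d$ and $N$. Thus each row is recovered as well as it could be interpolated from its own entries if the latent positions were known.

For the mean-squared error with $\sigma=0$, we obtain three regimes, again up to logarithmic factors:
\[
\begin{array}{c|c|c}
\text{entries per row} & \text{polynomial-time rate} & \text{optimal among}\\ \hline
N\le n^{1/2} & N^{-2s} & \text{low-degree estimators}\\
n^{1/2}\le N\le n^{(1+s)/(2+s)} & nN^{-2s-2} & \text{low-degree estimators}\\
n^{(1+s)/(2+s)}\le N\le n/2 & (nN)^{-s} & \text{all estimators}
\end{array}
\]
In the first two rows, ``optimal'' means that no low-degree estimator has a better exponent, although an exponential-time estimator does. This is evidence of hardness, not a lower bound against all polynomial-time algorithms. To our knowledge, neither of the two upper bounds was previously known in polynomial time, even for Lipschitz graphons.

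The proofs have three new ingredients. The first is a way to control the largest errors with a spectral method. We exponentiate the residuals, so that the largest ones carry most of the Euclidean norm. Such a transformation destroys low rank in general. We show that if the residual is first minimized in a smoothed maximum norm, then its exponential is close to a block matrix, and USVT applies. The second is a test for linear relations among many rows that needs only overlaps between \emph{pairs} of rows. The third is a low-degree bound for a model that has no independent noise on its entries.

We also use several known ideas. Piecewise polynomial approximation in one argument comes from \cite{BS,Xu}. Correcting an estimate with fresh samples of its residual is standard in matrix completion \cite{Gross,JN}. Our inner loop is the Frank--Wolfe method \cite{FW} with soft-maximum smoothing \cite{Nes}. Comparing rows on their overlap appears in \cite{LSSY}, and expressing a row by a few others in \cite{EV}. The lower bound follows the duality approach of \cite{SW,SoW} and, like \cite{CGGV}, uses an almost orthonormal family.

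\paragraph*{Notation}
The $p$-th row of a matrix $A$ is $A_p$, and $cA=\sum_pc_pA_p$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. The smoothness parameters and $d$ are fixed, and $n$ is sufficiently large. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for a constant $C$ that depends only on the fixed parameters. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $e^{-c\log^2n}$ for a constant $c>0$. This property survives a union of polynomially many failures. The algorithms are randomized and know $\rho$, $\sigma$, $d$ and the smoothness parameters. Their convex programs need only be solved to inverse-polynomial accuracy.

\section{Main results}

Our first result concerns a deterministic class of matrices. Throughout, put
\[
\kappa=(\log n)^{-4},\qquad \rho_0=\rho(\log n)^{-4},\qquad \beta=10^3\log(4n),\qquad \mu=10^{-4}/\beta .
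\]

\begin{definition}[Regular matrix]\label{def:reg}
A symmetric matrix $Y\in\R^{n\times n}$ is $(m,\varepsilon)$-regular if there are a partition of $[n]$ into cells of size at least $m$ and a linear subspace $\calP\subset\R^n$ such that:
\begin{enumerate}
\item[(i)] $|u_j-u_{j'}|\le\kappa\|u\|_\infty$ whenever $u\in\calP$ and $j,j'$ lie in the same cell, which we write as $j\sim j'$;
\item[(ii)] every row satisfies $\dist(Y_p)\le\varepsilon$, where $\dist(u)=\min_{v\in\calP}\|u-v\|_\infty$.
\end{enumerate}
\end{definition}

The algorithm knows neither the cells nor $\calP$. It first turns the observed pairs into $\lfloor\log^4n\rfloor$ independent \emph{batches}, each of which contains every pair independently with probability $\rho_0$. This can be done by random thinning and labeling, since the union of such batches has rate at most $\rho$. Let $\Omega_p$ be the set of positions of row $p$ in the first batch, and define the sampled soft maximum
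\[
S_p(u)=\frac1\beta\log\Big(\frac1{\rho_0}\sum_{j\in\Omega_p}\big(e^{\beta u_j}+e^{-\beta u_j}\big)\Big).
\]
Starting from $V=0$, we repeatedly halve the entrywise error of $V$ by Algorithm~\ref{alg}. All target rows $i$ are processed in parallel with the same batches.

\begin{algorithm}[htb]
\caption{One halving step, in units where $\|Y-V\|_\infty\le1$}\label{alg}
For each $i\in[n]$, set $\tau=0\in\R^n$ and repeat steps 1--4 exactly $\lceil5/\mu\rceil$ times.
\begin{enumerate}
\item For every $p$, find $c_p\in\R^n$ that minimizes $J_p(c)=S_p(Y_p-\tau-cV)+\|c\|_1$ to within $\kappa$. Let $R_p=Y_p-\tau-c_pV$. Its entries are known wherever $Y_p$ is observed.
\item Let $T^\pm_{pj}=\exp\{\beta(\pm R_{pj}-S_p(R_p))/2\}$ and $T_p=(T_p^+,T_p^-)$. By repeated USVT (Lemma~\ref{lem:rows}), compute $\hat T$ with $\|\hat T_p-T_p\|_2\le10^{-4}$ for all $p$.
\item Let $g=\nabla S_i(R_i)$ and $\Delta_q=S_q(R_q)-\ip g{R_i}+\ip g{(c_q-c_i)V}$. Let $\calN$ be the set of $q$ such that $\|\hat T_q-\hat T_i\|_2\le3\cdot10^{-4}$ and some $b_q\in\R^n$ satisfies
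\[
\|b_q\|_1\le3\kappa,\qquad\|V_i-V_q-b_qV\|_\infty\le3,\qquad\Delta_q+\ip g{b_qV}\ge-0.02 .
\]
\item With the indicator matrix $\Omega'$ of a fresh batch, put
$a_j=|\calN|^{-1}\sum_{q\in\calN}\big(V_{qj}+\Omega'_{qj}(Y_{qj}-V_{qj})/\rho_0\big)$.
Replace $\tau$ by $(1-\mu)\tau+\mu a$.
\end{enumerate}
Recompute $c_i$ as in step 1 and output $V'_i=\tau+c_iV$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $Y$ be $(m,\varepsilon)$-regular, with $\|Y\|_\infty\le2$ and $\varepsilon\ge n^{-O(1)}$. Suppose that $\rho m\ge\log^{14}n$. Then a polynomial-time algorithm, given $m$, $\varepsilon$ and the observed entries, returns w.o.p.\ a matrix $V$ with
\[
\|V-Y\|_\infty\le8\varepsilon\log^4n .
\]
\end{theorem}

No assumption is made on the singular values of $Y$ or on the separation between cells.

\subsection{Block model}

Suppose that $Y$ is within $\varepsilon$, in every entry, of a matrix with $k\times k$ constant blocks whose sides are of order $n/k$. Then $Y$ is regular, with $\calP$ the vectors that are constant on blocks. So $O(k\log^{14}n)$ entries per row suffice to recover all entries to within $8\varepsilon\log^4n$. The sample size is linear in $k$, the error has no polynomial factor in $k$, and the perturbation may be adversarial.

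\subsection{Smooth graphon}

Let $\ell$ be the largest integer strictly below $\alpha$. We use the H\"older condition of \cite{Xu}.

\begin{definition}[H\"older graphons]
The class $\calF=\calF(\alpha,L,d)$ consists of the symmetric measurable functions $f:[0,1)^d\times[0,1)^d\to[0,1]$ such that, for all $x,x',y$,
\[
\sum_{|\iota|=\ell}\frac1{\iota!}\big|\partial_x^\iota f(x,y)-\partial_x^\iota f(x',y)\big|\le L\|x-x'\|_\infty^{\alpha-\ell},
\]
where $\iota$ runs over multi-indices.
\end{definition}

\begin{theorem}\label{thm:sup}
There is a polynomial-time estimator such that, for every $f\in\calF$, w.o.p.
\[
\|\hat M-M\|_\infty\lesssim N^{-s}+\sigma .
\]
\end{theorem}

If the perturbation is random, one further application of USVT gives the rate of nonparametric regression at every noise level. The case $\sigma=1$ is the rate of \cite{Xu}, up to logarithmic factors.

\begin{corollary}\label{cor:noise}
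Suppose that, given the latent positions, the $E_{ij}$ with $i\le j$ are independent and centered. Then a polynomial-time estimator satisfies, for every $f\in\calF$,
\[
\MSE(\hat M)\lesssim(\sigma^2/N)^{2s/(2s+1)}+N^{-2s}.
\]
\end{corollary}

Once $N\gg\sqrt n$, any two rows share many observed positions. The next result uses this to resolve features of $f$ that are too fine for the $N$ samples of any one row.

\begin{theorem}\label{thm:mse}
Let $\sigma=0$. There is a polynomial-time estimator such that, for every $f\in\calF$,
\begin{equation}\label{eq:rate}
\MSE(\hat M)\lesssim N^{-2s}\min\{1,n/N^2\}+(nN)^{-s}.
\end{equation}
\end{theorem}

\subsubsection{Comparison to minimax optimal rates}

The following benchmarks allow unlimited computation. They are derived in Appendix~\ref{app}.

\begin{proposition}\label{prop:minimax}
Let $\sigma=0$ and $1\le N\le n/2$. There is a constant $c>0$ such that
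\[
\inf_{\hat M}\sup_{f\in\calF}\mathbb P\big\{\|\hat M-M\|_\infty\ge cN^{-s}\big\}\ge c,
\qquad
\inf_{\hat M}\sup_{f\in\calF}\MSE(\hat M)\ge c\big(N^{-2s-1}+(nN)^{-s}\big).
\]
The second bound is attained, up to logarithmic factors, by an exponential-time estimator.
\end{proposition}

An entrywise error of $\sigma/2$ is also unavoidable, since $f\equiv0$, $E\equiv\sigma$ gives the same data as $f\equiv\sigma$, $E\equiv0$. Hence Theorem~\ref{thm:sup} is minimax optimal up to logarithmic factors. The same holds for Theorem~\ref{thm:mse} when the last term of \eqref{eq:rate} dominates, that is, when
\[
\rho\ge n^{-d/(\alpha+2d)} .
\]

\subsection{Connections to low-degree estimators}

We say that $\hat M$ has \emph{degree at most $D$} if, for each set of observed positions, each $\hat M_{ij}$ is a sum of functions of at most $D$ observed values. This is the coordinate degree studied in \cite{Kun}. The class contains all polynomials of degree $D$, after any transformation of the individual entries, with coefficients that may depend arbitrarily on the sampling pattern.

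\begin{theorem}\label{thm:ld}
Let $\sigma=0$ and $N=n^\gamma$ with $\gamma\in(0,1)$ fixed. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, some $f\in\calF$ has the following property. Every estimator of degree at most $n^c$, even one that knows $f$, satisfies
\[
\MSE(\hat M)\ge n^{-\epsilon}N^{-2s}\min\{1,n/N^2\}.
\]
\end{theorem}

Together with Proposition~\ref{prop:minimax}, this matches the exponent of \eqref{eq:rate} for all $\alpha$, $d$ and $\gamma$. We do not claim that our algorithms have low degree. Low-degree predictions can also fail for noiseless problems with algebraic structure \cite{ZSWB}. In our hard instance, however, the hidden part of each entry is a single bit from a table of random signs.

\section{Proofs}

We use two results from \cite{Xu}. The first has earlier versions, which are credited there.

\begin{lemma}[{\cite[Lemmas 1 and 3]{Xu}}]\label{lem:xu}
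(a) Let $\lambda\ge2\|A-B\|$, and let $\hat A$ be obtained from $A$ by deleting the singular values that are at most $\lambda$. Then, for every matrix $B'$,
\[
\|\hat A-B\|_F^2\le64\big(\lambda^2\rank B'+\|B-B'\|_F^2\big).
\]
(b) Let $f\in\calF$ and divide $[0,1)^d$ into $k^d$ equal cubes. On each cube, each function $f(\cdot,y)$ is uniformly within $Lk^{-\alpha}$ of a polynomial of degree at most $\ell$.
\end{lemma}

We also use Bernstein's inequality and its matrix form \cite{Tro}. Let $W$ have at most $n$ rows and columns, with independent centered entries bounded by $b$, and suppose that the variances in each row and each column sum to at most $v$. Then
\begin{equation}\label{eq:bern}
\mathbb P\{\|W\|\ge t\}\le2n\exp\{-t^2/(2v+bt)\}.
\end{equation}
Since batches are symmetric, we apply \eqref{eq:bern} separately to the positions $(p,j)$ with $p\le j$ and with $p>j$. Whenever a fresh batch is used, we condition on everything computed before it.

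\subsection{Proof of Theorem~\ref{thm:main}}

Note that $\rho_0m\ge\log^{10}n$. Put $\omega=(\log n)^{-5/4}$. The first lemma estimates all rows of an approximate block matrix, whose columns may have very different norms.

\begin{lemma}\label{lem:rows}
Fix $\eta\in(0,1)$. Let $T$ be a nonnegative $n\times n$ matrix such that $T_{pj}$ can be computed whenever the pair $\{p,j\}$ is observed. Suppose that
\[
\|T_p\|_2\le2,\qquad T_{pj}\le(1+\omega)T_{pj'}\ \text{ if }j\sim j',\qquad\|T_p-T_q\|_2\le\omega\ \text{ if }p\sim q .
\]
From $O(\log n)$ fresh batches, one can compute in polynomial time a matrix $\hat T$ with $\max_p\|\hat T_p-T_p\|_2\le\eta$ w.o.p.
\end{lemma}

\begin{proof}
The first two assumptions give $T_{pj}\le4/\sqrt m$. For $A\subset[n]$, let $A^\circ$ be the set of $p\in A$ whose cell is not contained in $A$. We first show that two batches yield vectors $U_p\in[0,4/\sqrt m]^n$ with
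\begin{equation}\label{eq:avg}
\sum_{p\in A}\|U_p-T_p\|_2^2\le256|A^\circ|+o(|A|).
\end{equation}

Let $b_j=1+\sum_{p\in A}T_{pj}^2$. By Bernstein's inequality, its unbiased estimate $\hat b_j\ge1$ from one batch is w.o.p.\ within a factor $2$ of $b_j$. Group the columns into $O(\log n)$ sets $I_l=\{j:2^l\le\hat b_j<2^{l+1}\}$, $l\ge0$. On $A\times I_l$, use the second batch to form the zero-filled matrix divided by $\rho_0$. Its deviation from $T$ has entries bounded by $4/(\rho_0\sqrt m)$ and variance sums at most $2^{l+2}/\rho_0$. By \eqref{eq:bern}, Lemma~\ref{lem:xu}(a) applies w.o.p.\ with
\[
\lambda_l=\sqrt{2^l/\rho_0}\,\log n .
\]

For $l\le1$, construct $B'$ by replacing the rows in $A^\circ$ by zero, and each other row by a fixed row of its cell. The rank is at most $|A|/m$. The squared errors for these two sets total at most $4|A^\circ|+\omega^2|A|$.

For $l\ge2$, construct $B'$ by replacing each column by a fixed column of its cell. The squared errors for all these sets total at most $4\omega^2|A|$. Each cell that meets $I_l$ contributes at least $m2^{l-4}$ to $\sum_{p\in A}\|T_p\|_2^2\le4|A|$. So the rank is at most $64|A|/(m2^l)$.

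In both cases $\lambda_l^2\rank B'=O(|A|\log^2n/(\rho_0m))$. Summing over $l$ and clipping the entries to $[0,4/\sqrt m]$ proves \eqref{eq:avg}.

Now start with $A=[n]$ and an empty list. In round $t$, add the vectors $U_p$, $p\in A$, to the list. With a third batch, estimate
\[
\|T_p-u\|_2^2=\|u\|_2^2+\sum_jT_{pj}(T_{pj}-2u_j)
\]
for each $p\in A$ and each listed $u$. Both the variance of this estimate and the size of its summands are $O(1/(\rho_0m))$, so its error is at most $\omega$ w.o.p. If some estimate for row $p$ is at most $\eta^2/2+5t\omega$, set $\hat T_p$ equal to that $u$ and remove $p$ from $A$.

Every $p\in A^\circ$ is removed in the current round. Indeed, some $q\sim p$ was removed earlier, its vector is still listed, and the estimates for $p$ and $q$ differ by at most $5\omega$. If $|A^\circ|\le2^{-12}\eta^2|A|$, then \eqref{eq:avg} shows that at least half of the rows have $\|U_p-T_p\|_2^2\le\eta^2/4$, and these are removed. In either case $A$ shrinks by a constant factor. It is empty after $O(\log n)$ rounds, and each squared error is at most $\eta^2/2+O(\omega\log n)\le\eta^2$.
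\end{proof}

By Bernstein's inequality, w.o.p.\ every cell $C$ and every row $p$ satisfy
\begin{equation}\label{eq:count}
(1-\kappa)\rho_0|C|\le|\Omega_p\cap C|\le(1+\kappa)\rho_0|C| .
\end{equation}
This is the only property of the first batch that we use, so that batch can be reused freely.

\begin{lemma}\label{lem:half}
Assume \eqref{eq:count} and $\varepsilon\le\kappa\delta/8$. Suppose that
\begin{equation}\label{eq:inv}
\|Y-V\|_\infty\le\delta,\qquad\max_p\dist(V_p)\le\kappa\delta .
\end{equation}
Then Algorithm~\ref{alg}, run in units of $\delta$, uses $O(\log^2n)$ fresh batches and w.o.p.\ returns a matrix $V'$ that satisfies \eqref{eq:inv} with $\delta/2$ in place of $\delta$.
\end{lemma}

\begin{proof}
Rescale so that $\delta=1$. Definition~\ref{def:reg} implies that, for every $u\in\R^n$,
\begin{equation}\label{eq:osc}
|u_j-u_{j'}|\le\kappa\|u\|_\infty+3\dist(u)\qquad\text{if }j\sim j' .
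\end{equation}

\emph{Step 1: rows in one cell are close modulo $V$.} Define the norm
\[
\|z\|_V=\min_c\big(\|z-cV\|_\infty+\|c\|_1\big).
\]
Then $\|z\|_V\le\|z\|_\infty$, and $\|Y_p\|_V\le2$ for all $p$. Let $\phi$ have dual norm at most $1$, so that $\|\phi\|_1\le1$. The vector $u=Y\phi$ satisfies $\|u\|_\infty\le2$ and, by symmetry of $Y$, $\dist(u)\le\varepsilon$. For $p\sim q$, \eqref{eq:osc} gives $|\ip\phi{Y_p-Y_q}|\le3\kappa$. By duality,
\begin{equation}\label{eq:dec}
p\sim q\quad\Longrightarrow\quad Y_p-Y_q=bV+e\ \text{ for some $b,e$ with }\ \|b\|_1+\|e\|_\infty\le3\kappa .
\end{equation}

\emph{Step 2: the sampled soft maximum.} Let $S(u)=\beta^{-1}\log\sum_{j=1}^n(e^{\beta u_j}+e^{-\beta u_j})$. Let $\nu(u)$ be the probability vector on $[n]\times\{\pm\}$ with entries $e^{\beta(\pm u_j-S(u))}$. The following elementary facts hold for $S$, and also for $S_p$ because $2|\Omega_p|/\rho_0\le4n$:
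\begin{equation}\label{eq:soft}
\|\nabla S(u)\|_1\le1,\quad0\le S(u)-\ip{\nabla S(u)}u\le10^{-3},\quad
S(u+v)\le S(u)+\ip{\nabla S(u)}v+\tfrac\beta2\|v\|_\infty^2 .
\end{equation}
The middle one is the usual bound on entropy. Moreover, $S(u)\ge\|u\|_\infty$ and $S_p(u)\ge\max_{j\in\Omega_p}|u_j|$.

Call $u$ \emph{tame} if $\|u\|_\infty\le6$ and $\dist(u)\le6\kappa$. By \eqref{eq:osc}, a tame vector varies by $O(\kappa)$ on each cell. By \eqref{eq:count}, the contributions of any one cell and sign to the sums that define $S_p(u)$ and $S(u)$ then agree up to a factor $e^{O(\beta\kappa)}$. Hence, for tame $u$ and $v$,
\begin{equation}\label{eq:emp}
|S_p(u)-S(u)|=O(\kappa),\qquad|\ip{\nabla S_p(u)-\nabla S(u)}v|=O(\beta\kappa).
\end{equation}

Fix the target row $i$. We maintain the invariant
\begin{equation}\label{eq:tau}
\dist(\tau)\le\kappa/4,\qquad\|\tau\|_V\le2+\kappa ,
\end{equation}
which holds for $\tau=0$. Let $\bar J_p$ be the objective $J_p$ with $S$ in place of $S_p$. Both have minimum at most $\|Y_p-\tau\|_V+10^{-3}\le4.1$.

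Suppose that $J_p(c)\le5$ or $\bar J_p(c)\le5$, and let $u=Y_p-\tau-cV$. Then $\|c\|_1\le5$, so $\dist(u)\le6\kappa$. Also $|u_j|\le5$ on $\Omega_p$, which meets every cell, so \eqref{eq:osc} gives $\|u\|_\infty\le6$. Thus $u$ is tame. In particular $R_p$ is tame, and by \eqref{eq:emp}, $c_p$ minimizes $\bar J_p$ to within $O(\kappa)$.

\emph{Step 3: the exponentiated residuals form a block matrix.} Let $p\sim q$ and take $b,e$ from \eqref{eq:dec}. Then $|\bar J_p(c+b)-\bar J_q(c)|\le3\kappa$ for all $c$. So $c_p$ and $c_q+b$ both minimize $\bar J_p$ to within $O(\kappa)$. Their residuals are $u=R_p$ and $u'=R_q+e$. We have the identity
\[
S\Big(\frac{u+u'}2\Big)=\frac{S(u)+S(u')}2+\frac1\beta\log\Big\langle\sqrt{\nu(u)},\sqrt{\nu(u')}\Big\rangle .
\]
Evaluate $\bar J_p$ at the midpoint of the two approximate minimizers. Since $\|\cdot\|_1$ is convex, the last term of the identity is at least $-O(\kappa)$. Therefore $\|\sqrt{\nu(u)}-\sqrt{\nu(u')}\|_2^2=O(\beta\kappa)$.

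The entries of $\nu(u')$ and $\nu(R_q)$ agree up to a factor $e^{O(\beta\kappa)}$. By \eqref{eq:emp}, $T_p=e^{O(\beta\kappa)}\sqrt{\nu(R_p)}$ for every $p$. We conclude that
\[
\|T_p-T_q\|_2=O(\sqrt{\beta\kappa})\le\omega\qquad\text{if }p\sim q .
\]
Tameness also gives $T^\pm_{pj}\le e^{O(\beta\kappa)}T^\pm_{pj'}$ for $j\sim j'$. Hence Lemma~\ref{lem:rows} applies to $T^+$ and to $T^-$ with $\eta=10^{-4}/2$, and it supplies the matrix $\hat T$ required by the algorithm.

\emph{Step 4: the set $\calN$.} Call $q$ \emph{close} if $\|\hat T_q-\hat T_i\|_2\le3\cdot10^{-4}$. Every $q\sim i$ is close. A close $q$ has $\|T_q-T_i\|_2\le5\cdot10^{-4}$, so $\|\nu(R_q)-\nu(R_i)\|_1\le12\cdot10^{-4}$ by the Cauchy--Schwarz inequality. Since $\|R_q\|_\infty\le6$, \eqref{eq:soft} and \eqref{eq:emp} give
\[
|\ip g{R_q}-S_q(R_q)|\le|\ip{\nabla S(R_i)-\nabla S(R_q)}{R_q}|+10^{-3}+o(1)\le0.01 .
\]
As $Y_q-Y_i=R_q-R_i+(c_q-c_i)V$, it follows that for every close $q$ and every $b$,
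\begin{equation}\label{eq:score}
\big|\Delta_q+\ip g{bV}+\ip g{Y_i-Y_q-bV}\big|\le0.01 .
\end{equation}
If $q\sim i$, the vector $b$ from \eqref{eq:dec} for $Y_i-Y_q$ therefore meets the three constraints in the algorithm. So $\calN$ contains the cell of $i$, and $|\calN|\ge m$. Conversely, for every $q\in\calN$, the vector $e_q=Y_i-Y_q-b_qV$ satisfies $\|e_q\|_\infty\le5$ and, by \eqref{eq:score}, $\ip g{e_q}\le0.03$.

Since $|\calN|\ge m$, Bernstein's inequality gives $\|a-|\calN|^{-1}\sum_{q\in\calN}Y_q\|_\infty\le\kappa/8$ w.o.p. Thus $a$ satisfies \eqref{eq:tau}, and so does the new $\tau$. Averaging over $\calN$, we obtain
\[
Y_i-a=bV+e,\qquad\|b\|_1\le3\kappa,\qquad\|e\|_\infty\le6,\qquad\ip ge\le0.03+\kappa .
\]

\emph{Step 5: descent.} Let $J$ and $J'$ be the values of $J_i(c_i)$ before and after the update. For the new $\tau$, the coefficient vector $(1-\mu)c_i+\mu b$ has residual $R_i+\mu(e-R_i)$. By \eqref{eq:soft},
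\begin{align*}
J'&\le S_i(R_i)+\mu\ip g{e-R_i}+72\beta\mu^2+(1-\mu)\|c_i\|_1+3\mu\kappa+\kappa\\
&\le(1-\mu)J+\mu\,(10^{-3}+0.03+4\kappa+72\beta\mu)+\kappa\\
&\le(1-\mu)J+0.05\mu .
\end{align*}
After $\lceil5/\mu\rceil$ updates, $J\le5e^{-5}+0.05<0.1$. Hence $\|c_i\|_1\le0.1$ and $|R_{ij}|\le0.1$ for $j\in\Omega_i$. Since $R_i$ is tame, $\|Y_i-V_i'\|_\infty\le0.1+O(\kappa)\le1/2$. Finally, $\dist(V_i')\le\kappa/4+0.1\kappa\le\kappa/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $V=0$ satisfies \eqref{eq:inv} with $\delta=2$. Apply Lemma~\ref{lem:half} until $\delta<8\varepsilon/\kappa$. This takes $O(\log n)$ steps and $O(\log^3n)$ batches. Each step consists of polynomially many convex programs and singular value decompositions of polynomial size.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sup} and Corollary~\ref{cor:noise}}

All final outputs are clipped to $[0,1]$. We may therefore assume that $N$ exceeds any fixed power of $\log n$, and ignore the contribution of failure events to the MSE.

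Divide a cube into $Q^d$ equal subcubes. By equivalence of norms on a finite-dimensional space, a polynomial $P$ of degree at most $\ell$ varies on each subcube by at most $(C_1/Q)\sup|P|$. Here the supremum is over the cube and $C_1=C_1(\ell,d)\ge1$. Consequently, if $Q\ge2C_1$ and a set $Z$ meets every subcube, then
\begin{equation}\label{eq:norming}
\sup|P|\le2\max_{x\in Z}|P(x)| .
\end{equation}

Take $Q=\lceil2C_1/\kappa\rceil$. Let $k$ be the largest integer for which $m=n/(2(kQ)^d)$ satisfies $\rho m\ge\log^{14}n$. Divide $[0,1)^d$ into $k^d$ cubes, and each cube into $Q^d$ subcubes. W.o.p.\ each subcube contains at least $m$ latent positions. Let the cells be the corresponding sets of indices. Let $\calP$ consist of the vectors $(P(x_j))_j$, where $P$ is a polynomial of degree at most $\ell$ on each cube. By \eqref{eq:norming} and Lemma~\ref{lem:xu}(b), $Y$ is $(m,Lk^{-\alpha}+\sigma)$-regular. Since $k^{-\alpha}\lesssim N^{-s}$, Theorem~\ref{thm:sup} follows from Theorem~\ref{thm:main}.

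For the corollary, we now have $\|Y-V\|_\infty\le\delta$ for a known $\delta$ with $\sigma\le\delta\lesssim N^{-s}+\sigma$. With a fresh batch, form
\[
A=V+\rho_0^{-1}\,\Omega'\circ(Y-V),
\]
where $\circ$ is the entrywise product. Applying \eqref{eq:bern} to $A-Y$ and to $E$ gives $\|A-M\|\lesssim\delta\sqrt{n/\rho}$ w.o.p. By Lemma~\ref{lem:xu}(b), for each $k'$ the matrix $M$ is entrywise within $Lk'^{-\alpha}$ of a matrix of rank $O(k'^d)$. So Lemma~\ref{lem:xu}(a) gives
\[
\MSE(\hat A)\lesssim\min_{k'\ge1}\Big(\frac{\delta^2k'^d}N+k'^{-2\alpha}\Big)
\lesssim\Big(\frac{\delta^2}N\Big)^{\frac{2s}{2s+1}}
\lesssim\Big(\frac{\sigma^2}N\Big)^{\frac{2s}{2s+1}}+N^{-2s}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:mse}}\label{sec:mse}

Start from $V$ with $\|V-M\|_\infty\le\delta\lesssim N^{-s}$. Now let $Q=\lceil2C_1\rceil$ and $h=Q^d$, which are constants. Let $k$ be the largest integer for which $m=n/(2(kQ)^d)$ satisfies $\rho_0m^2\ge\log^2n$. Then $m\ge\log^3n$, so w.o.p.\ each of the $(kQ)^d$ subcubes contains between $m$ and $4m$ latent positions. Put $\varepsilon=Lk^{-\alpha}$, so that $\varepsilon^2\lesssim(nN)^{-s}$. Enlarging $\delta$ if necessary, we may assume that $\delta\ge4\varepsilon$.

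\emph{Relations.} A relation for row $i$ is a vector
\[
v=\mathbf e_i-\sum_{l=1}^hc_l\mathbf e_{p_l},\qquad\|c\|_1\le3,\qquad\|vV\|_\infty\le5\delta .
\]
Here the $\mathbf e_p$ are coordinate vectors, the \emph{helpers} $p_1,\dots,p_h$ are distinct, and the $c_l$ lie on a grid of mesh $n^{-C_2}$ for a large constant $C_2$. All relations can be listed in polynomial time. Each satisfies $\|vM\|_\infty\le9\delta$.

A \emph{plan} $w$ gives each row $i$ a probability distribution $w_i$ on its relations, subject to two constraints. If $\pi_{ip}$ is the probability under $w_i$ that $p$ is a helper, then
\[
\pi_{ip}\le1/m,\qquad\sum_i\pi_{ip}\le4h .
\]
Plans form a polytope with a description of polynomial size. Define a matrix $\Pi$ by $\mathbf e_i-\Pi_i=\E_{w_i}v$, and set $\Phi(w)=\sum_i\E_{w_i}\|vM\|_2^2$. The entries of $\Pi$ are $O(1/m)$, and its absolute row and column sums are $O(1)$. Together with Jensen's inequality, this gives
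\begin{equation}\label{eq:Pi}
\|\Pi\|=O(1),\qquad\max_p\sum_i\Pi_{ip}^2=O(1/m),\qquad\|M-\Pi M\|_F^2\le\Phi(w).
\end{equation}

There is a plan $w^*$ with $\Phi(w^*)\le16n^2\varepsilon^2$. To construct it, choose one helper uniformly from each subcube of the cube that contains $x_i$. By \eqref{eq:norming} and the Hahn--Banach theorem, there are coefficients with $\|c\|_1\le2$ such that $P(x_i)=\sum_lc_lP(x_{p_l})$ for all polynomials of degree at most $\ell$. Lemma~\ref{lem:xu}(b) gives $\|vM\|_\infty\le3\varepsilon$. Rounding the coefficients increases this to at most $4\varepsilon$, so $v$ is a relation.

\emph{One round.} Let $X$ be the current estimate, initially $V$. We maintain $\|X-V\|_\infty\le\delta$, so $R=M-X$ has $\|R\|_\infty\le2\delta$. From three fresh batches, form
\[
A^{(t)}=X+\rho_0^{-1}\Omega^{(t)}\circ R=M+W^{(t)},\qquad t=1,2,3 .
\]
Give a relation the cost $\ip{vA^{(1)}}{vA^{(2)}}$. Find a plan $\hat w$ of least total expected cost by linear programming, and let $\Pi$ be its matrix. The next estimate $X'$ is $\Pi A^{(3)}\Pi^\top$, clipped entrywise to lie within $\delta$ of $V$. The clipping cannot increase the error.

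By Bernstein's inequality, w.o.p., for all $p,q$, all relations $v$ and $t=1,2$,
\begin{align*}
|\ip{W^{(t)}_p}{vM}|&=O\big(\delta\|vM\|_2\,\rho_0^{-1/2}\log n+\delta^2\rho_0^{-1}\log^2n\big),\\
|\ip{W^{(1)}_p}{W^{(2)}_q}|&=O\big(\delta\|R_p\|_2\,\rho_0^{-1}\log n+\delta^2\rho_0^{-2}\log^2n\big).
\end{align*}
In the second line we used that the variance is at most $\rho_0^{-2}\sum_jR_{pj}^2R_{qj}^2\le4\delta^2\rho_0^{-2}\|R_p\|_2^2$. Expand the cost, and use $\|v\|_1\le4$ and the arithmetic--geometric mean inequality. For any fixed $\zeta>0$,
\[
\big|\ip{vA^{(1)}}{vA^{(2)}}-\|vM\|_2^2\big|\le\tfrac12\|vM\|_2^2+\zeta\sum_{p:\,v_p\ne0}\|R_p\|_2^2+C_\zeta\,\delta^2\rho_0^{-2}\log^2n .
\]
By the constraint on $\sum_i\pi_{ip}$, the total cost of any plan $w$ is thus within $\Phi(w)/2+Z$ of $\Phi(w)$, where
\[
Z=(1+4h)\zeta\|R\|_F^2+C_\zeta\,n\delta^2\rho_0^{-2}\log^2n .
\]
It follows that $\Phi(\hat w)\le3\Phi(w^*)+4Z$.

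By symmetry of $M$ and \eqref{eq:Pi},
\[
\|M-\Pi M\Pi^\top\|_F^2\le(1+\|\Pi\|)^2\,\Phi(\hat w).
\]
The third batch is independent of $\Pi$, so averaging over it gives
\[
\E\|\Pi W^{(3)}\Pi^\top\|_F^2\le\frac2{\rho_0}\sum_{p,q}R_{pq}^2\Big(\sum_i\Pi_{ip}^2\Big)\Big(\sum_j\Pi_{jq}^2\Big)
=O\Big(\frac{\|R\|_F^2}{\rho_0m^2}\Big)=o(\|R\|_F^2).
\]
For a sufficiently small constant $\zeta$, these bounds yield
\[
\MSE(X')\le\tfrac12\MSE(X)+O\Big(\varepsilon^2+\frac{\delta^2\log^2n}{n\rho_0^2}\Big).
\]
After $O(\log n)$ rounds, $\MSE(X)\lesssim(nN)^{-s}+N^{-2s}\,n/N^2$. The clipping also ensures that $\MSE(X)\lesssim N^{-2s}$. Together these give \eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:ld}}

All our lower bounds use the usual bump construction. Fix a smooth function $\psi:\R^d\to[0,1]$ with maximum $1$ and compact support in $(0,1)^d$. Divide $[0,1)^d$ into $K=k^d$ cubes. Let $\chi(x)$ be the cube of $x$ and $u(x)\in[0,1)^d$ its relative position in that cube. For uniform $x$ these are independent. If $a_0=a_0(\alpha,L,d)>0$ is small enough, then
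\begin{equation}\label{eq:bump}
f_\Theta(x,y)=\tfrac12+a_0K^{-s}\,\Theta_{\chi(x)\chi(y)}\,\psi(u(x))\,\psi(u(y))
\end{equation}
belongs to $\calF$ for every symmetric $\Theta\in[-1,1]^{K\times K}$.

Choose $\xi>0$ small in terms of $\epsilon,\gamma,s$, and then $c>0$ small in terms of $\xi$. Put
\[
D=\lfloor n^c\rfloor,\qquad G=\lceil n^{1+2\xi}\rho^2\rceil,\qquad n'=n/G,\qquad r=\lceil n^\xi n'\rho\rceil .
\]
Then $n'\rho\ge1$, and
\begin{equation}\label{eq:par}
n^\xi\le r\le n,\qquad n'\rho^2\le n^{-2\xi},\qquad n'\rho/r\le n^{-\xi},\qquad\rho r\le2n^{-\xi}.
\end{equation}
Let $K$ be the least $d$-th power with $K\ge2Gr$, so that $K=O(n^\xi N)$. Label $2Gr$ of the cubes by a \emph{group} in $[G]$, a \emph{side} in $\{0,1\}$ and a \emph{type} in $[r]$. Let $B\in\{\pm1\}^{r\times r}$ be a symmetric matrix to be chosen. For two cubes in the same group, on opposite sides, and with types $z,z'$, let the entry of $\Theta$ be $B_{zz'}$. All other entries of $\Theta$ are zero.

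For vertices with independent uniform types $z_j$, write $X_{jj'}=B_{z_jz_{j'}}$. We identify a simple graph $F$ with its edge set, write $X^F=\prod_{e\in F}X_e$, and let $v(F)$ be the number of its non-isolated vertices. Let $a(F)$ be the least size of a vertex cover of $F$ that contains all vertices of degree one. Finally, put
\[
D_1=2D+3,\qquad p=2D_1^3,\qquad\Lambda=(pD_1)^2=n^{O(c)} .
\]

\begin{lemma}\label{lem:B}
There is a choice of $B$ such that every graph $F$ on at most $D_1$ vertices has the following properties.
\begin{enumerate}
\item[(a)] $|\E X^F|\le2(\Lambda/r)^{a(F)/2}\le2n^{-\xi a(F)/4}$.
\item[(b)] Fix the types of some vertices arbitrarily. If each of the $u$ other vertices is joined to a fixed vertex by a path in $F$, then the conditional expectation of $X^F$ is at most $2\Lambda^ur^{|F|/2-u}$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the entries of $B$ on and above the diagonal to be independent uniform signs. Consider $p$ copies of $F$, disjoint in (a) and sharing the fixed vertices in (b). The $p$-th moment over $B$ of the expectation in question equals the probability that every unordered pair of types occurs on an even number of edges of these copies.

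For (a), suppose this event occurs, and let $A$ be the set of vertices whose type is not unique. If $j\notin A$ and $jj'$ is an edge, then another edge with the same pair of types must have the form $jj''$ with $z_{j''}=z_{j'}$. So $j$ has degree at least two and $j'\in A$. Hence $|A|\ge p\,a(F)$. In a fixed ordering, at least $p\,a(F)/2$ vertices then repeat an earlier type. By a union bound, this has probability at most $(\Lambda/r)^{p\,a(F)/2}$.

For (b), explore the copies outward from the fixed vertices. Each type not carried by a fixed vertex is first reached along some edge, and these edges have distinct pairs of types. Since each pair occurs at least twice, there are at most $p|F|/2$ such types. The probability is therefore at most $(pD_1)^{pu}\,r^{p|F|/2-pu}$.

By Markov's inequality, each asserted bound fails with probability at most $2^{-p}$. There are at most $2^{D_1^2}(r+1)^{D_1}<2^p$ bounds to check.
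\end{proof}

Fix such a matrix $B$. The same argument applies to every off-diagonal entry, so we bound the error at $(1,2)$. Condition on the event that vertices $1$ and $2$ are on opposite sides of the same group and that their pair is unobserved. Its probability is of order $1/G$.

Reveal the sampling pattern and all information about the latent positions, except for the types of the vertices in that group. These types remain independent and uniform. Let $\Gamma$ be the graph of observed pairs that join the two sides of the group. Any estimator of degree at most $D$ is now a linear combination of the $X^H$ with $H\subset\Gamma$ and $|H|\le D$.

With probability $1-o(1)$,
\begin{equation}\label{eq:sparse}
\text{every set of $v\le D_1$ vertices spans at most $(2-\xi)v$ edges of $\Gamma$.}
\end{equation}
Indeed, by \eqref{eq:par}, the expected number of violating sets of size $v$ is at most $4n'^v(D_1^2\rho)^{(2-\xi)v}\le4(D_1^4n^{-\xi})^v$. Assume \eqref{eq:sparse}. Norms and inner products below are those of $L^2$ over the hidden types.

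Call $1$ and $2$ the \emph{roots}. For a set $W$ of at most $2D$ other vertices, let $\Gamma_W$ be the subgraph induced on $W\cup\{1,2\}$, and let $t(W)$ be its number of edges. Let $\calL_W$ be the span of those $X^H$, $H\subset\Gamma_W$, in which no vertex of $W$ is isolated. Write $\E_j$ for averaging over $z_j$, and let $P_W=\prod_{j\in W}(I-\E_j)$, an orthogonal projection.

\begin{lemma}\label{lem:gram}
If $\varphi=\sum_{H\subset\Gamma_W}\theta_HX^H$, then $\|\varphi\|\le2\|\theta\|_2$. If only graphs with no isolated vertex in $W$ occur in this sum, then $\|P_W\varphi\|\ge\|\theta\|_2/2$.
\end{lemma}

\begin{proof}
Let $F\subset\Gamma_W$. Each non-isolated vertex outside the cover that defines $a(F)$ sends at least two edges into that cover. So \eqref{eq:sparse} gives $2(v(F)-a(F))\le(2-\xi)v(F)$, that is, $a(F)\ge\xi v(F)/2$. Also by \eqref{eq:sparse}, at most $D_1^{4v}$ subgraphs of $\Gamma_W$ have $v(F)=v$. Lemma~\ref{lem:B}(a) now gives
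\[
\sum_{\emptyset\ne F\subset\Gamma_W}|\E X^F|\le2\sum_{v\ge1}\big(D_1^4n^{-\xi^2/8}\big)^v=o(1).
\]
Since $\ip{X^H}{X^{H'}}=\E X^{H\triangle H'}$, we obtain $\|\varphi\|=(1+o(1))\|\theta\|_2$.

For the second claim, fix $j\in W$. We have $\ip{\E_jX^H}{\E_jX^{H'}}=\E X^F$, where $F$ is the symmetric difference of $H$ with a copy of $H'$ in which $j$ is replaced by a new vertex $j^*$. The graph $F$ is nonempty, because $j$ is not isolated in $H$. Take a cover that attains $a(F)$, and obtain $A$ from it by deleting $j^*$ and adding $j$.

A non-isolated vertex of $H\triangle H'$ outside $A$ has at least two neighbors in $F$, all in the cover. These neighbors cannot be exactly $j$ and $j^*$, since the vertex would then be isolated in $H\triangle H'$. So it has at least two $\Gamma$-neighbors in $A$. By \eqref{eq:sparse}, $v(H\triangle H')\le2|A|/\xi\le4a(F)/\xi$. As $a(F)\ge1$, this gives
\[
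a(F)\ge\tfrac12+\tfrac\xi8\,v(H\triangle H').
\]
For fixed $H$, the sum of $|\E X^F|$ over $H'$ is therefore at most $2n^{-\xi/8}\sum_{v\ge0}(D_1^4n^{-\xi^2/32})^v\le4n^{-\xi/8}$. Since the $\E_j$ are commuting projections,
\[
\|\varphi-P_W\varphi\|^2\le\sum_{j\in W}\|\E_j\varphi\|^2\le4D_1n^{-\xi/8}\|\theta\|_2^2=o(\|\theta\|_2^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
By Lemma~\ref{lem:gram}, $P_W$ is injective on $\calL_W$. We may therefore define $h_W\in P_W\calL_W$ recursively by
\begin{equation}\label{eq:h}
\sum_{U\subset W}\ip{h_U}\varphi=\ip{X_{12}}\varphi\qquad\text{for all }\varphi\in\calL_W .
\end{equation}
The $h_W$ are mutually orthogonal, and $h_U\perp\calL_W$ unless $U\subset W$. So $\sum_{|W|\le2D}h_W$ has the same inner product as $X_{12}$ with every estimator $\varphi$ of degree at most $D$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
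\|\varphi-X_{12}\|^2\ge1-\sum_W\|h_W\|^2 .
\end{equation}
By Lemma~\ref{lem:B}(a), $h_\emptyset=\E X_{12}=o(1)$. It remains to bound the other terms.

Let $X^H$ be one of the generators of $\calL_W$. Call a component of $H$ \emph{free} if it contains no root. Delete any collection of free components and apply \eqref{eq:h} to the remaining graph. Then multiply by the expectation of the deleted factor, which is independent of everything else in that equation. This shows that the sum of $\ip{h_U}{X^H}$, over the $U\subset W$ that avoid the deleted components, equals $\ip{X_{12}}{X^H}$. By inclusion--exclusion,
\begin{equation}\label{eq:ie}
\sum_{\substack{U\subset W\\ U\text{ meets every free component}}}\ip{h_U}{X^H}=\ip{X_{12}}{X^H}\,\mathbf 1\{H\text{ has no free component}\}.
\end{equation}

Suppose that $\Gamma_W$ has a component without a root. Every $U$ in \eqref{eq:ie} meets it, so $\Gamma_U$ also has such a component. By induction on $|W|$, $h_W=0$. In particular,
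\begin{equation}\label{eq:conn}
h_W\ne0\quad\Longrightarrow\quad t(W)\ge|W| .
\end{equation}

Now let $\varphi=\sum_H\theta_HX^H\in\calL_W$, and sum \eqref{eq:ie} against the $\theta_H$. For $U\subsetneq W$, group the graphs $H$ by the set $F$ of their edges that touch $W\setminus U$. This writes $\varphi=\sum_FX^F\varphi_F$, where $\varphi_F$ depends only on the types in $U\cup\{1,2\}$. By Lemma~\ref{lem:gram}, $\|\varphi_F\|\le2\|\theta\|_2$.

The set $U$ meets every free component of $H$ exactly when $F$ joins each vertex of $W\setminus U$ to $U\cup\{1,2\}$. This is the hypothesis of Lemma~\ref{lem:B}(b). There are at most $2^{t(W)-t(U)}$ sets $F$, each with at most $t(W)-t(U)$ edges. So the contribution of $U$ is at most
\[
4\,\|h_U\|\,\|\theta\|_2\,(4r)^{(t(W)-t(U))/2}(\Lambda/r)^{|W\setminus U|}
\]
in absolute value. The right side of \eqref{eq:ie} obeys the same bound with $U=\emptyset$ and with $1$ in place of $\|h_U\|$.

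Choose $\varphi$ with $P_W\varphi=h_W$. Then $\ip{h_W}\varphi=\|h_W\|^2$ and $\|\theta\|_2\le2\|h_W\|$. In terms of $y_W=\|h_W\|\,(4r)^{-t(W)/2}(r/\Lambda)^{|W|}$, we have shown that
\[
y_\emptyset\le1,\qquad y_W\le8\Big(1+\sum_{U\subsetneq W}y_U\Big).
\]
There are at most $|W|^{|W|}$ strictly increasing chains of sets from $\emptyset$ to $W$. Hence $y_W\le2(8|W|)^{|W|}\le\Lambda^{|W|}$ for $W\ne\emptyset$, and
\[
\|h_W\|^2\le(4r)^{t(W)}(\Lambda^4/r^2)^{|W|}.
\]

The expected number of sets $W$ with $|W|=w$ and $t(W)=t$ is at most $n'^w(D_1^2\rho)^t$. By \eqref{eq:conn} and \eqref{eq:par}, the expectation of $\sum_{W\ne\emptyset}\|h_W\|^2$ on the event \eqref{eq:sparse} is at most
\[
\sum_{w\ge1}\sum_{t\ge w}\Big(\frac{4D_1^2\Lambda^4n'\rho}r\Big)^w\big(4D_1^2\rho r\big)^{t-w}=o(1).
\]
So the right side of \eqref{eq:dual} is at least $1/2$ with probability $1-o(1)$. The relative positions are independent of $\Gamma$. By \eqref{eq:bump}, the MSE is therefore at least a constant multiple of $K^{-2s}/G$, which is at least a constant multiple of
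\[
n^{-(2s+2)\xi}\,N^{-2s}\min\{1,n/N^2\}.
\]
Taking $(2s+2)\xi<\epsilon$ completes the proof.
\end{proof}

\section{Conclusions and future work}

From accurate measurements, a H\"older graphon can be completed in polynomial time at the minimax entrywise rate, up to logarithmic factors. From exact measurements, the minimax mean-squared error is reached when $\rho\ge n^{-d/(\alpha+2d)}$. At lower sampling rates, our upper bound has the same exponent as the lower bound for low-degree estimators.

Several questions remain. It would be desirable to derive the bound of Theorem~\ref{thm:ld} for all polynomial-time algorithms from a standard hardness assumption. We have not determined the best mean-squared error at intermediate noise levels, or treated Sobolev classes. Finally, the algorithms are not practical as they stand. The logarithmic factors are large, the exponent of the running time in Theorem~\ref{thm:mse} grows with $\alpha$ and $d$, and we report no numerical experiments.

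\begin{thebibliography}{99}\small

\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.

\bibitem{BCSY} C.~Borgs, J.~Chayes, D.~Shah, and C.~L. Yu. Iterative collaborative filtering for sparse matrix estimation. \emph{Oper. Res.}, 70, 2022.

\bibitem{CR} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.

\bibitem{CGGV} A.~Carpentier, S.~M. Giancola, C.~Giraud, and N.~Verzelen. Low-degree lower bounds via almost orthonormal bases. Preprint, 2025.

\bibitem{Cha} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 43, 2015.

\bibitem{EV} E.~Elhamifar and R.~Vidal. Sparse subspace clustering: algorithm, theory, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35, 2013.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.

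\bibitem{GLZ} C.~Gao, Y.~Lu, and H.~H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.}, 43, 2015.

\bibitem{Gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{Har} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

\bibitem{JN} P.~Jain and P.~Netrapalli. Fast exact matrix completion with finite samples. In \emph{COLT}, 2015.

\bibitem{KLLST} J.~Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian. Matrix completion in almost-verification time. In \emph{FOCS}, 2023.

\bibitem{KTV} O.~Klopp, A.~B. Tsybakov, and N.~Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.}, 45, 2017.

\bibitem{Kun} D.~Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. \emph{Ann. Statist.}, 53, 2025.

\bibitem{LSSY} Y.~Li, D.~Shah, D.~Song, and C.~L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

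\bibitem{LG} Y.~Luo and C.~Gao. Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.}, 52, 2024.

\bibitem{Nes} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.

\bibitem{SW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022.

\bibitem{SoW} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In \emph{STOC}, 2025.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{Xiang} Y.~Xiang, T.~Zhang, X.~Wang, A.~Shojaie, and N.~Simon. On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874, 2021.

\bibitem{Xu} J.~Xu. Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183, 2017. Also in \emph{ICML}, 2018.

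\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

\bibitem{ZSWB} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In \emph{COLT}, 2022.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:minimax}}\label{app}

\textbf{The term $(nN)^{-s}$.} In \eqref{eq:bump}, let $K$ be the least $d$-th power with $K\ge10\sqrt{nN}$. Let $\Theta$ have independent uniform signs on and above the diagonal, and reveal the latent positions. The pair $\{1,2\}$ is unobserved with probability at least $1/2$. The expected number of other observed pairs in the same pair of cubes is at most $2N/K+2nN/K^2\le1/4$. So with probability at least $1/4$, the sign of $M_{12}-1/2$ is uniform given the data. This event is independent of the relative positions. The Bayes risk is therefore at least a constant multiple of $K^{-2s}$.

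\medskip\noindent
\textbf{The term $N^{-2s-1}$ and the entrywise bound.} Let $K$ be the least even $d$-th power with $K\ge2N$. Arrange the cubes in $K/2$ groups of two, and give the two cubes of each group opposite signs. Let $\Theta$ be the product of the signs within a group, and zero between groups. Reveal the group and the relative position of every vertex. The signs of the vertices remain independent and uniform.

Consider the event that vertex $1$ has no observed pair with another vertex of its group. Its probability is $(1-2\rho/K)^{n-1}$, which is bounded below. On this event, the sign of vertex $1$ is uniform given the data and all other signs. Conditional on the event, each other vertex $j$ independently lies in the group of vertex $1$ and has $\psi(u(x_j))\ge1/2$ with probability of order $1/K$.

Suppose also that $\psi(u(x_1))\ge1/2$, which has constant probability. For each such $j$, every estimator then misses $M_{1j}$ by at least $a_0K^{-s}/4$ with conditional probability at least $1/2$. The same holds for every row, so the MSE is at least of order $K^{-2s-1}$. Since $K=O(n)$, at least one such $j$ exists with constant probability, which gives the entrywise bound.

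\medskip\noindent
\textbf{The upper bound.} We use the notation of Section~\ref{sec:mse}. Round each latent position, within its subcube, to a grid of mesh at most $n^{-C_2}$. For large $C_2$, this changes the values of the approximating polynomials by $o(\varepsilon)$. So the plan $w^*$ can be constructed from the rounded positions. Hence there is a known family of $e^{O(n\log n)}$ plans that contains one with $\Phi(w)=O(n^2\varepsilon^2)$.

For each plan in this family, run the iteration of Section~\ref{sec:mse} with that plan in place of $\hat w$, using the same batches for all plans. This gives $e^{O(n\log n)}$ candidates $X$ with $\|X-M\|_\infty\le2\delta$. One of them has MSE $O(\varepsilon^2)$.

Select the candidate that minimizes $\rho_0^{-1}\|\Omega'\circ(X-M)\|_F^2$ on a fresh batch. By Bernstein's inequality and a union bound, w.o.p.\ this quantity differs from $\|X-M\|_F^2$ by at most
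\[
\tfrac12\|X-M\|_F^2+O\big(\delta^2\rho_0^{-1}n\log n\big)
\]
for all candidates. The selected candidate therefore has $\MSE\lesssim\varepsilon^2+\delta^2/N\lesssim(nN)^{-s}+N^{-2s-1}$. \qed

\end{document}
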